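# A Feasible Bundle Method for Nonconvex Problems with a Convex Constraint: Upper and Lower Bounds on Deterministic Constraint Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a nonsmooth convex constraint must be evaluated to find an approximate stationary point of a nonconvex problem in $\mathbb R^n$. Suppose that the objective is weakly semismooth and bounded below on the feasible set, that Slater's condition holds, and that a feasible point is known. We give a deterministic bundle method that stops at a feasible approximate KKT point with radius $\varepsilon$ and tolerance $\delta$. Let $\Delta$ bound the initial gap, let $L\ge\delta$ bound the objective subgradients, let $\kappa$ be a Slater condition number, and put $\Gamma=1+8\Delta/(\varepsilon\delta)$. Depending on the direction rule, the method makes $O(\Gamma\kappa^2L^2/\delta^2)$ or $O(n\Gamma\ln(8L/\delta)+n\ln\kappa)$ constraint evaluations. Conversely, suppose that $\kappa\ge4$ and that $\Delta/(\varepsilon\delta)$ lies between an absolute constant and $\min\{L^2/\delta^2,n/\ln n\}$. Then every deterministic method needs $\Omega(\Gamma\min\{n,\kappa^2L^2/\delta^2\})$ evaluations in the worst case, even for a known quadratic objective.

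## 1. Introduction and Motivation

Bundle methods are a standard tool for nonsmooth optimization when only function values and one subgradient per point are available. Mifflin [1] treated semismooth problems, Fuduli et al. [2] developed nonconvex cutting-plane models, and Kiwiel [3] handled convex constraints by exact penalties. Shen, Guo and Xu [4] combined the last two ideas to minimize a weakly semismooth function $f$ subject to a convex constraint $F\le0$. Their Theorem 5 assumes Slater's condition, a compact level set of $f$ and a bounded feasible set. It states that their algorithm stops at a point $x$ with

$$\|g_f+cg_F\|\le\delta\quad\text{for some } g_f\in\partial^G_\varepsilon f(x),\ g_F\in\partial^G_\varepsilon F(x),\ c\ge0, \tag{1}$$

where $\partial^G_\varepsilon$ is the Goldstein subdifferential. As in [4], $\varepsilon$ is the radius and $\delta$ the tolerance; many complexity papers exchange these letters.

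That theorem gives no bound on the work. Moreover, (1) includes neither feasibility nor complementarity. For $f(x)=|x+2|$ and $F(x)=|x|-1$, it holds at the interior nonstationary point $x=-1/2$.

The cost in *objective* evaluations is now well studied. Without constraints, randomized methods need $O(\Delta L^2/(\varepsilon\delta^3))$ of them [5, 6], and Kornowski [7] proved a matching lower bound for zero-respecting methods when $1\lesssim\Delta/(\varepsilon\delta)\lesssim L^2/\delta^2$. Deterministic methods admit no dimension-free bound [8], and their cost can be exponential in $n$ [9–11]. Kong and Lewis [12] obtained a dimension-free deterministic bound in terms of a nonconvexity modulus $\Lambda$.

Less is known about the cost of the *constraint*. The methods in [13, 14] assume projection, proximal or linear minimization oracles. The closest work is that of Grimmer and Jia [15], which also allows nonconvex constraints. Read $\kappa$ as the ratio of their Lipschitz constant to their constraint-qualification constant. Their randomized method then uses $\tilde O(\kappa^3\Delta L^2/(\varepsilon\delta^3))$ evaluations of both functions. Their deterministic method needs directional oracles and a further factor $1+\kappa\Lambda/\delta$.

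We improve the theorem of [4] in three ways.

- **Weaker assumptions and a stronger conclusion.** Theorem 6 replaces the two compactness assumptions by a lower bound for $f$ on the feasible set. It adds feasibility and $c|F(x)|\le\varepsilon\delta$ to (1). The algorithm needs neither a Slater point nor any problem constant.
- **Explicit counts for every weakly semismooth objective.** With one direction rule, the constraint is evaluated $O(\Gamma\kappa^2L^2/\delta^2)$ times, while $\kappa$ enters the number of objective line searches only through an additive logarithmic term. With a second rule, it is evaluated $O(n\Gamma\ln(8L/\delta)+n\ln\kappa)$ times.
- **A lower bound.** In the parameter range given in the abstract, Theorem 10 and Corollary 11 show that the first count is optimal among deterministic methods when $n\ge\kappa^2L^2/\delta^2$. For smaller $n$ in that range, the second count is optimal up to logarithms. The lower bound holds already for the weak condition (1).

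Several ingredients come from earlier work. Our first rule is a projection step of level-method type [16], and our stopping test is a model version of the local Frank–Wolfe gap in [13]. Center-of-gravity cuts in the space of directions were used for unconstrained problems in [6]. An additive dependence on the conditioning of the feasible set was obtained for online convex optimization in [17]. The lower bound adapts the chain of Carmon et al. [18] and the resisting oracle for finite sums in [19, 20], and its two-level structure parallels [7]. The new points are a volume estimate that telescopes across serious steps and a construction that places the whole difficulty inside one convex constraint.

Section 2 derives the model, and Section 3 states the algorithm. Section 4 proves the upper bounds, Section 5 constructs the worst-case examples, and Section 6 concludes.

## 2. Derivation of the Model

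We consider

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad F(x)\le0, \tag{2}$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $F:\mathbb R^n\to\mathbb R$ is convex. Write $\mathbb B(x,r)$ for the closed Euclidean ball and $\partial_C$ for the Clarke subdifferential, and let

$$\partial^G_\varepsilon f(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\varepsilon)}\partial_Cf(y).$$

An *objective call* at $y$ returns $f(y)$ and one vector $g_f(y)\in\partial_Cf(y)$. A *constraint call* returns $F(y)$ and one vector $g_F(y)\in\partial F(y)$.

Let $x$ be a feasible stability center. The objective bundle $B_f$ is a nonempty finite set of subgradients of $f$ computed in $\mathbb B(x,\varepsilon)$. The constraint bundle $B_F$ indexes all infeasible trial points $y^j$ found so far, including those of earlier centers. Put $g_F^j=g_F(y^j)$ and $\alpha_j=\langle g_F^j,y^j-x\rangle-F(y^j)$. By convexity,

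$$F(x+d)\ge\langle g_F^j,d\rangle-\alpha_j\quad\text{for all }d. \tag{3}$$

In particular, $\alpha_j\ge-F(x)\ge0$. We model the feasible steps by

$$P=\{d:\ \|d\|\le\varepsilon,\ \langle g_F^j,d\rangle\le\alpha_j\ \ (j\in B_F)\},$$

which contains $0$. The predicted descent is

$$v=\min_{d\in P}\ \max_{g\in B_f}\ \langle g,d\rangle. \tag{4}$$

The cuts are affine and hold at the center of the ball. Hence Lagrangian duality holds with attainment [21, Theorem 28.2], and

$$-v=\min\Big\{\varepsilon\Big\|g_f+\sum_j\gamma_jg_F^j\Big\|+\sum_j\gamma_j\alpha_j:\ g_f\in\operatorname{conv}B_f,\ \gamma\ge0\Big\}. \tag{5}$$

Trial directions are taken from the level set

$$Q=\{d\in P:\ \langle g,d\rangle\le-\varepsilon\delta/2\ \ (g\in B_f)\}.$$

For a margin $\eta>0$, let $Q_\eta=\{d:\mathbb B(d,\eta)\subset Q\}$. This set is described explicitly by replacing the radius $\varepsilon$ with $\varepsilon-\eta$ and tightening each linear inequality by $\eta$ times the norm of its normal.

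## 3. Algorithm

**Algorithm 1.**

- **Step 0 (Initialization).** Choose a feasible $x^1$, tolerances $\varepsilon,\delta>0$, and one of the rules (a) and (b). Set $B_F=\varnothing$, $\eta=\varepsilon$ and $i=1$.
- **Step 1 (New center).** Set $x=x^i$ and $B_f=\{g_f(x)\}$.
- **Step 2 (Stationarity test).** Solve (4). If $v\ge-\varepsilon\delta$, stop and return $x$ with a solution $(g_f,\gamma)$ of (5).
- **Step 3 (Direction finding).**
  - Rule (a): while $Q_\eta=\varnothing$, halve $\eta$. Let $d$ be the element of least norm in $Q_\eta$.
  - Rule (b): let $d$ be the center of gravity of $Q$.
- **Step 4 (Feasibility test).** Make a constraint call at $y=x+d$. If $F(y)>0$, add its cut to $B_F$ and go to Step 2.
- **Step 5 (Descent test).** If $f(y)\le f(x)-\varepsilon\delta/8$, set $x^{i+1}=y$, increase $i$ by one and go to Step 1. This is a serious step.
- **Step 6 (Line search).** Compute $g=g_f(x+\tau d)$ for $\tau=1,\frac12,\frac14,\frac34,\frac18,\frac38,\dots$ until $\langle g,d\rangle\ge-\varepsilon\delta/4$. Add $g$ to $B_f$ and go to Step 2.

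The segment searched in Step 6 is feasible by convexity. Thus the line search needs no constraint calls, and $f$ is evaluated only at feasible points. Each trial direction costs exactly one constraint call. Whenever Step 4 or Step 6 adds an inequality, the current $d$ violates it and so lies outside the new $Q$.

Halving $\eta$ takes the place of the penalty update in [3, 4]. Rule (a) requires only convex quadratic and second-order cone programs. Exact centers of gravity are expensive, so for rule (b) we claim only oracle efficiency. Unlike [4], we do not cap the bundle size.

## 4. Convergence Results

We use three assumptions.

**(H1)** The function $f$ is weakly semismooth: $f'(x;d)$ exists for all $x,d$, and $\langle g_\tau,d\rangle\to f'(x;d)$ as $\tau\downarrow0$ whenever $g_\tau\in\partial_Cf(x+\tau d)$.

**(H2)** There is $\Delta<\infty$ with $f(x)\ge f(x^1)-\Delta$ for all feasible $x$.

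**(H3)** There is $\tilde x$ with $F(\tilde x)<0$.

Either of the compactness assumptions in [4] implies (H2). By Step 5, there are at most $\Gamma=1+8\Delta/(\varepsilon\delta)$ centers, and they all lie in the compact set

$$S=\{x:\ F(x)\le0,\ f(x)\le f(x^1),\ \|x-x^1\|\le8\Delta/\delta\}.$$

Let $L\ge\delta$ and $L_F$ bound the norms of the subgradients of $f$ and $F$ on $S+\mathbb B(0,\varepsilon)$. Let $D=\max_{x\in S}\|x-\tilde x\|$, and fix

$$\kappa\ge\max\Big\{1,\ \frac{L_F(D+\varepsilon)}{|F(\tilde x)|}\Big\}. \tag{6}$$

These constants appear only in the analysis. We begin with the line search.

**Lemma 1.** *Step 6 terminates. Suppose in addition that $f+h$ is convex on a neighborhood of $\mathbb B(x,\varepsilon)$, where $h:\mathbb R^n\to\mathbb R$ is convex and its subgradients have norm at most $M$ on that ball. Then Step 6 uses at most $1+32M/\delta$ objective calls.*

*Proof.* The function $\tau\mapsto f(x+\tau d)$ is Lipschitz on $[0,1]$, and its increment exceeds $-\varepsilon\delta/8$. Its derivative therefore exists and exceeds $-\varepsilon\delta/8$ at some $\tau_0\in(0,1)$. By (H1), the test in Step 6 succeeds on an interval to the right of $\tau_0$. That interval contains a dyadic number.

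For the second claim, let $p$ be a power of two, and put $x_k=x+(k/p)d$ and $g_k=g_f(x_k)$. By the sum rule, $g_k=u_k-b_k$ with $u_k\in\partial(f+h)(x_k)$ and $b_k\in\partial h(x_k)$. Convexity gives

$$f(x_k)-f(x_{k-1})\le\frac1p\langle u_k-b_{k-1},d\rangle=\frac1p\langle g_k+b_k-b_{k-1},d\rangle.$$

Summing over $k=1,\dots,p$ yields

$$-\frac{\varepsilon\delta}8<\frac1p\sum_{k=1}^p\langle g_k,d\rangle+\frac{2M\varepsilon}p.$$

If $p\ge16M/\delta$, one of the first $p$ tests therefore succeeds. The least such power of two is at most $1+32M/\delta$. ∎

The next lemma shows that the stopping test is valid even though old cuts may come from points far from $x$.

**Lemma 2.** *Suppose that Algorithm 1 returns $(x,g_f,\gamma)$, and put $c=\sum_j\gamma_j$. Then $g_f\in\partial_\varepsilon^Gf(x)$, and there is $g_F\in\partial_\varepsilon^GF(x)$ such that*

$$\|g_f+cg_F\|+\frac{c|F(x)|}{\varepsilon}\le\delta,\qquad 0\le c\le\frac{2L(D+\varepsilon)}{|F(\tilde x)|}. \tag{7}$$

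*Proof.* The inclusion for $g_f$ holds by construction, and (7) follows from (5) if $c=0$. Otherwise put

$$a=\frac1c\sum_j\gamma_jg_F^j,\qquad e=\frac1c\sum_j\gamma_j\alpha_j+F(x)\ge0.$$

By (3), $F(x+d)\ge F(x)+\langle a,d\rangle-e$ for all $d$. For such a vector $a$, the Brøndsted–Rockafellar theorem [22] provides $y\in\mathbb B(x,\varepsilon)$ and $g_F\in\partial F(y)$ with $\|g_F-a\|\le e/\varepsilon$. Hence

$$\|g_f+cg_F\|+\frac{c|F(x)|}\varepsilon\le\|g_f+ca\|+\frac1\varepsilon\sum_j\gamma_j\alpha_j=-\frac v\varepsilon\le\delta.$$

Taking $d=\tilde x-x$ in (3) gives

$$c|F(\tilde x)|\le\sum_j\gamma_j\alpha_j+\|ca\|D\le\varepsilon\delta+(L+\delta)D\le2L(D+\varepsilon).\qquad∎$$

When the stopping test fails, the level set is large.

**Lemma 3.** *The set $P$ always contains a ball of radius $\varepsilon/(2\kappa)$. Whenever Step 3 is entered, $Q$ contains a translate of $\theta P$, where $\theta=\delta/(4L)$. In particular, $Q$ then contains a ball of radius $\eta_*=\varepsilon\delta/(8\kappa L)$.*

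*Proof.* Put $\lambda=\varepsilon/(2(D+\varepsilon))$ and $d_0=\lambda(\tilde x-x)$. Then $\|d_0\|\le\varepsilon/2$. By (3), convexity and (6),

$$\langle g_F^j,d_0\rangle-\alpha_j\le F(x+d_0)\le\lambda F(\tilde x)\le-\frac{L_F\varepsilon}{2\kappa}.$$

Thus $\mathbb B(d_0,\varepsilon/(2\kappa))\subset P$.

At Step 3, let $d^*$ solve (4). Since $0\in P$ and $\theta\le1/4$, convexity gives $\frac34d^*+\theta P\subset P$. For $g\in B_f$ and $p\in P$,

$$\langle g,\tfrac34d^*+\theta p\rangle\le-\tfrac34\varepsilon\delta+\theta L\varepsilon=-\tfrac12\varepsilon\delta.$$

So this translate lies in $Q$. ∎

Both direction rules are therefore well defined. We now count their trials. The arguments apply to every finite initial part of a run and do not presuppose termination.

**Lemma 4.** *Under rule (a), there are at most $342\,\Gamma\kappa^2L^2/\delta^2$ trial directions and at most $17(\Gamma+4+\log_2\kappa)L^2/\delta^2$ line searches.*

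*Proof.* By Lemma 3, $\eta$ is halved only when $\eta>\eta_*$. Hence $\varepsilon/\eta\le R:=16\kappa L/\delta$ throughout.

A *phase* is a maximal sequence of consecutive trials with the same center and the same $\eta$. Within a phase, the sets $Q_\eta$ are nested. Consecutive directions $d,d'$ therefore satisfy

$$\|d'\|^2\ge\|d\|^2+\|d'-d\|^2. \tag{8}$$

The new set $Q$ contains $\mathbb B(d',\eta)$ and excludes $d$, so $\|d'-d\|>\eta$. All directions of the phase have norm at most $\varepsilon-\eta$. The phase thus has at most $1+(\varepsilon-\eta)^2/\eta^2\le\varepsilon^2/\eta^2$ trials.

At most $\Gamma$ phases are the last of their center. Every other phase is followed by a halving, so the values $\varepsilon/\eta$ of those phases are distinct powers of two below $R/2$. The number of trials is at most

$$\Gamma R^2+\tfrac43(R/2)^2\le342\,\Gamma\kappa^2L^2/\delta^2.$$

If $d$ leads to a line search with result $g$, then $\langle g,d-d'\rangle\ge\varepsilon\delta/4$. Hence $\|d'-d\|\ge\varepsilon\delta/(4L)$. By (8), a phase has at most $1+16L^2/\delta^2\le17L^2/\delta^2$ line searches.

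Among the phases followed by a halving, those with $\varepsilon/\eta\le4L/\delta$ have at most $\frac{64}3L^2/\delta^2$ trials in total. There are at most $2+\log_2\kappa$ others. Adding the last phases of the centers proves the second bound. ∎

Under rule (b), retaining the old cuts allows the conditioning of the constraint to be paid for only once.

**Lemma 5.** *Under rule (b), there are at most $3n\,(\Gamma\ln(8L/\delta)+\ln\kappa)$ trial directions.*

*Proof.* Grünbaum's theorem [23] states that a half-space containing the center of gravity of a convex body contains at least a fraction $1/\mathrm e$ of its volume. Each inequality added in Step 4 or Step 6 therefore multiplies $\operatorname{vol}Q$ by at most $1-1/\mathrm e$.

Let $x^1,\dots,x^I$ be the centers with at least one trial, and let $k_i$ be the number of trials at $x^i$. Let $P_i^-$ and $P_i^+$ be the sets $P$ when the first and the last of these directions are chosen. By Lemma 3,

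$$\theta^n\operatorname{vol}P_i^+\le(1-1/\mathrm e)^{k_i-1}\operatorname{vol}P_i^-. \tag{9}$$

For $i<I$, the last trial is a serious step and adds no cut. Let $C$ be the polyhedron of points satisfying all constraint cuts at that moment. Since $C$ is convex and contains $x^i$,

$$x^{i+1}+P_{i+1}^-=C\cap\mathbb B(x^{i+1},\varepsilon)\subset C\cap\mathbb B(x^i,2\varepsilon)\subset x^i+2P_i^+.$$

Thus $\operatorname{vol}P_{i+1}^-\le2^n\operatorname{vol}P_i^+$. Lemma 3 also gives $\operatorname{vol}P_1^-\le(2\kappa)^n\operatorname{vol}P_I^+$. Multiplying the inequalities (9), we obtain

$$(1-1/\mathrm e)^{-\sum_i(k_i-1)}\le(2/\theta)^{nI}\kappa^n.$$

Since $-1/\ln(1-1/\mathrm e)<2.2$, it follows that

$$\sum_ik_i\le I+2.2\,n\,(I\ln(8L/\delta)+\ln\kappa).$$

The claim follows from $I\le\Gamma$ and $\ln(8L/\delta)>2$. ∎

**Theorem 6.** *Assume (H1)–(H3), and let $\varepsilon,\delta>0$. Algorithm 1 stops after finitely many oracle calls at a feasible point satisfying (7), and hence (1). The number $N_F$ of constraint calls and the number $N_{\rm ls}$ of line searches satisfy*

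$$\begin{aligned}
\text{rule (a):}\quad& N_F\le342\,\Gamma\,\frac{\kappa^2L^2}{\delta^2},\qquad N_{\rm ls}\le17(\Gamma+4+\log_2\kappa)\frac{L^2}{\delta^2};\\
\text{rule (b):}\quad& N_{\rm ls}\le N_F\le3n\Big(\Gamma\ln\frac{8L}\delta+\ln\kappa\Big).
\end{aligned}$$

*If the additional hypothesis of Lemma 1 holds at every $x\in S$ with the same $M$, the number of objective calls is at most $\Gamma+(1+32M/\delta)N_{\rm ls}$.*

*Proof.* Lemmas 4 and 5 bound the numbers of trials and line searches. Each line search is finite by Lemma 1, and $\eta$ is halved finitely often by Lemma 3. The algorithm therefore stops in Step 2. Every center is feasible, and Lemma 2 gives (7). Finally, each objective call either occurs at a new center or belongs to a line search, whose test at $\tau=1$ reuses the call from Step 5. ∎

If $f$ is $\rho$-weakly convex, one may take $h=\frac\rho2\|\cdot-x\|^2$ and $M=\rho\varepsilon$.

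Slater's condition can be dropped if a violation $\nu>0$ is allowed and $f$ is bounded below on $\{F\le\nu\}$. Apply the theorem to $F-\nu$ with $\tilde x=x^1$. This gives (1) with $F(x)\le\nu$. One may take $\kappa=\max\{1,L_F(D+\varepsilon)/\nu\}$, with all constants computed for the relaxed problem.

## 5. Worst-Case Examples

We now consider an arbitrary deterministic method. It may know $f$, $x^1$, $\tilde x$ and the bounds $\Delta,L,\kappa$, and it may query any point. It learns about $F$ only through constraint calls. Until the proof of Theorem 10, we take $\varepsilon=1/200$ and $\delta=1/20$.

### 5.1. Construction

Let $K\ge1$ be an integer, let $m\ge2$ be even, and put $N=Km/2$. Choose an integer $k$ and a real number $\ell$ with

$$k\ge K+512K\ln(2N),\qquad\ell\ge400\sqrt K. \tag{10}$$

The variable is $x=(s,t,z)\in\mathbb R\times\mathbb R^k\times Z$, where $Z=\{z\in\mathbb R^m:\sum_jz_j=0\}$. The dimension is $n=k+m$.

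Let $\Psi$ and $\Phi$ vanish near $-\infty$ and have derivatives

$$\Psi'(u)=(1-|u-2|)_+,\qquad\Phi'(u)=\min\{1,(4-|u-2|)_+\}.$$

Then $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[3,\infty)$. Also $0\le\Phi\le7$, and $\Phi'=1$ on $[-1,5]$. Both derivatives are $1$-Lipschitz, take values in $[0,1]$, and vanish outside $(-2,6)$.

The hidden data are orthonormal vectors $w_1,\dots,w_K\in\mathbb R^k$ and sets $J_1,\dots,J_K\subset\{1,\dots,m\}$ of size $m/2$. Write $t_b=\langle w_b,t\rangle$ for $b\ge1$, and set $t_0=3$. Define

$$U_j(t)=\sum_{b=1}^K(-1-t_b)_+-\sum_{b:\,j\notin J_b}\Psi(t_{b-1})\Phi(t_b),\qquad W(t)=\|t\|^2-200K. \tag{11}$$

The objective and the constraint are

$$\begin{aligned}
f(x)&=\ell s-5\|t\|^2,\\
F(x)&=\max_{1\le j\le m}F_j(x),\qquad F_j(x)=\max\{U_j(t),W(t)\}-\sqrt m\,z_j-f(x).
\end{aligned} \tag{12}$$

The objective does not depend on the hidden data. The $b$th link of the chain in (11) is absent from the pieces indexed by $J_b$. The oracle will show only these pieces for $m/2$ calls, and it will do so once for each of the $K$ links.

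Since $-7K\le U_j(t)\le\sqrt K\|t\|$, we have

$$W>U_j\ \text{ if }\|t\|\ge15\sqrt K,\qquad W<U_j\ \text{ if }\|t\|\le13.5\sqrt K. \tag{13}$$

**Lemma 7.** *The function $F$ is convex and $x^1=0$ is feasible. Assumptions (H1)–(H3) hold with $\Delta=7K$, $L=2\ell$, $\kappa=3+2\sqrt m/\ell$, and a point $\tilde x$ independent of the hidden data.*

*Proof.* The second sum in (11) has a Lipschitz gradient. In the coordinates $t_b$, its Hessian is almost everywhere tridiagonal. The diagonal entries have absolute value at most $8$, and the other entries at most $1$. The gradient is therefore $10$-Lipschitz. It follows that $U_j+5\|t\|^2$, $F_j$ and $F$ are convex.

We have $U_j(0)\le0$, with equality for $j\in J_1$. Hence $F(s,0,0)=-\ell s$, and $0$ is feasible. At every feasible point,

$$f(x)\ge f(x)+F(x)\ge\max\{-7K,W(t)\}+\sqrt m\max_j(-z_j).$$

The last term is nonnegative on $Z$, so we may take $\Delta=7K$.

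If also $f(x)\le0$, the same inequality gives $\|t\|^2\le200K$ and bounds $z$. It then bounds $s$, because $\ell s=f(x)+5\|t\|^2$. Thus $S\subset\mathbb B(0,r-1)$ for some $r$ depending only on $K,m,\ell$.

Within distance $\varepsilon$ of $S$, we have $\|t\|\le15\sqrt K$. There, $\|\nabla f\|\le\ell+150\sqrt K\le2\ell$ and $\|\nabla W\|\le30\sqrt K$. The subgradients of $U_j$ have norm at most $9\sqrt K$. We may therefore take

$$L_F=\ell+180\sqrt K+\sqrt m\le\tfrac32\ell+\sqrt m.$$

For $\tilde x=(r,0,0)$, we have $F(\tilde x)=-\ell r$ and $D+\varepsilon\le2r$. This proves (6). Assumption (H1) holds because $f$ is smooth. ∎

### 5.2. Absence of Stationary Points

**Lemma 8.** *If $\|t\|>16\sqrt K$ or $t_K<1$, then $x=(s,t,z)$ does not satisfy (1).*

*Proof.* The function $f+F$ is the maximum of the pieces $U_j(t)-\sqrt m z_j$ and $W(t)-\sqrt m z_j$. We first construct $(p,q)\in\mathbb R^k\times Z$ such that

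$$\|p\|\le2,\qquad\|q\|\le\tfrac12,\qquad|\langle t,p\rangle|\le32\sqrt K, \tag{14}$$

and the following property holds.

$(*)$ At each $x'=(s',t',z')\in\mathbb B(x,\varepsilon)$, every subgradient of every active piece has inner product at most $-1/2$ with $(p,q)$.

*Case 1: $\|t\|>16\sqrt K$.* By (13), only pieces containing $W$ are active in the ball. Take $p=-t/\|t\|^2$ and $q=0$. Then $\langle\nabla W(t'),p\rangle\le-2+2\varepsilon/\|t\|<-1/2$, and (14) holds.

*Case 2: $\|t\|\le16\sqrt K$ and $t_K<1$.* Let $b\ge1$ be the first index with $t_b\le4$. Throughout the ball, $t'_{b-1}\ge3$ and $t'_b\le5$.

If $\|t\|\le13\sqrt K$, put $u=0$. Otherwise put

$$t^\perp=t-\sum_{i\ge1:\,|t_i|\le7}t_iw_i,\qquad u=t^\perp/\|t^\perp\|.$$

In the latter situation, $\langle t,u\rangle=\|t^\perp\|\ge\sqrt{(169-49)K}>10$.

Take $p=w_b-u$. Take $q_j=1/(2\sqrt m)$ for $j\in J_b$ and $q_j=-1/(2\sqrt m)$ otherwise. Then $q\in Z$, and (14) holds. Along $q$, the term $-\sqrt m z_j$ has slope $-1/2$ if $j\in J_b$ and slope $1/2$ otherwise.

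If a piece containing $W$ is active at $x'$, then $u\ne0$ by (13). Hence

$$\langle\nabla W(t'),p\rangle=2(t'_b-\langle t',u\rangle)\le2(5-9)<-1,$$

which proves $(*)$ for that piece.

Every subgradient of $U_j$ at $t'$ has the form $\zeta=\sum_i\zeta_iw_i$ with all $\zeta_i\le0$. If $t_i>7$, then $\zeta_i=0$. If $t_i\le7$, then $\langle w_i,u\rangle\le0$. Thus $\langle\zeta,u\rangle\ge0$, and $\langle\zeta,p\rangle\le\zeta_b\le0$. This proves $(*)$ for $j\in J_b$.

For $j\notin J_b$, we have $\zeta_b\le-1$. This comes from the first sum in (11) when $t'_b<-1$, and from $\Psi(t'_{b-1})\Phi'(t'_b)=1$ otherwise. So $(*)$ holds for these pieces too.

In both cases, let $V=(\sigma,p,q)$ with $\ell\sigma=10\langle t,p\rangle-1/4$. By (10) and (14), $|\sigma|\le1$ and $\|V\|<2.3$. For every $x'$ in the ball,

$$\langle\nabla f(x'),V\rangle=-\tfrac14+10\langle t-t',p\rangle\in[-0.35,-0.15].$$

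Property $(*)$ and the subdifferential formula for a maximum give $\langle g,V\rangle\le-0.5+0.35<0$ for all $g\in\partial F(x')$. Both bounds pass to convex combinations. For all $g_f\in\partial^G_\varepsilon f(x)$, $g_F\in\partial^G_\varepsilon F(x)$ and $c\ge0$, we conclude that

$$\|g_f+cg_F\|\ge0.15/2.3>1/20=\delta.\qquad∎$$

### 5.3. The Lower Bound

**Lemma 9.** *For every deterministic method, there are hidden data and a valid oracle for (12) such that the method does not return a point satisfying (1) with fewer than $N$ constraint calls.*

*Proof.* We answer $N$ queries in $K$ rounds of $m/2$ queries each. If the method stops earlier, we treat its output as a further query and complete the list arbitrarily. A repeated query receives its earlier answer.

At the start of round $b$, the data $w_i,J_i$ with $i<b$ are fixed. Define $U_j^b$ by keeping only the terms of index less than $b$ in the two sums of (11). Let $F_j^b$ be the corresponding convex function in (12). At a new query $x$, choose $j$ maximizing $F_j^b(x)$. Return this value and a subgradient of $F_j^b$ at $x$, and record $j$.

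At the end of the round, choose a set $J_b$ of size $m/2$ containing the indices recorded in that round. Then choose a unit vector $w_b$, orthogonal to $w_1,\dots,w_{b-1}$, such that

$$|\langle w_b,t\rangle|<1\quad\text{for all queries so far with }\|t\|\le16\sqrt K. \tag{15}$$

To see that it exists, draw $w_b$ uniformly from the unit sphere of the orthogonal complement. That space has dimension $k'>512K\ln(2N)$. By the spherical cap bound [24, Lemma 2.2], a given query violates (15) with probability at most $2\exp(-k'/(512K))<1/N$. A union bound shows that a suitable vector exists.

We check that the answers are valid for the final function $F$. Consider a new query $x$ of round $b$, with recorded index $j$. Suppose first that $\|t\|>16\sqrt K$. Since (13) also holds for the truncated sums, $F_{j'}=F_{j'}^b$ near $x$ for every $j'$.

Otherwise, (15) gives $|t_i|<1$ for all $i\ge b$. Near $t$, the terms of the first sum in (11) with index at least $b$ vanish. So do the terms of the second sum with index greater than $b$. The remaining term $-\Psi(t_{b-1})\Phi(t_b)$ is nonpositive, and it is absent from $U_j$ because $j\in J_b$.

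In both situations, $F_{j'}\le F_{j'}^b$ near $x$ for every $j'$, with equality for $j'=j$. Hence $F(x)=F_j(x)=F_j^b(x)$, and the returned vector lies in $\partial F_j(x)\subset\partial F(x)$.

Finally, (15) with $b=K$ shows that Lemma 8 applies to every query, including the output. ∎

**Theorem 10.** *There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon,\delta,\Delta,L>0$, $\kappa\ge4$ and $n\ge2$ satisfy*

$$A:=\min\Big\{\frac\Delta{\varepsilon\delta},\ \frac{L^2}{\delta^2},\ \frac n{\ln n}\Big\}\ge10^9.$$

*Then there are a concave quadratic $f$ on $\mathbb R^n$ and points $x^1,\tilde x$ for which the following holds. For every deterministic method, there are a convex function $F$ and an oracle for it such that (H1)–(H3) hold with constants $\Delta,L,\kappa$, and the method needs at least*

$$c_0\,A\,\min\Big\{n,\ \frac{\kappa^2L^2}{\delta^2}\Big\}$$

*constraint calls to return a point satisfying (1).*

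*Proof.* Put $K=\lfloor10^{-9}A\rfloor$ and $\ell=L/(40\delta)$. Then $K\ge10^{-9}A/2$ and $\ell\ge400\sqrt K$. Let $m$ be the largest even integer not exceeding $\min\{n/2,\kappa^2\ell^2/64\}$. It is at least half of that minimum. Put $k=n-m$. Since $2N=Km\le n^2$,

$$K+512K\ln(2N)\le1025K\ln n\le n/2\le k.$$

Thus (10) holds.

Replace $f$ and $F$ in (12) by

$$4000\varepsilon\delta\,f\big(x/(200\varepsilon)\big)\quad\text{and}\quad4000\varepsilon\delta\,F\big(x/(200\varepsilon)\big).$$

This multiplies distances by $200\varepsilon$ and subgradients by $20\delta$. It turns the normalized tolerances into $\varepsilon,\delta$ and leaves the ratio in (6) unchanged.

By Lemma 7, the gap is at most $28000\varepsilon\delta K\le\Delta$. The objective subgradients on $S+\mathbb B(0,\varepsilon)$ have norm at most $40\delta\ell=L$. The ratio in (6) is at most $3+\kappa/4\le\kappa$. Lemma 9 now forces $Km/2$ constraint calls, which is of the stated order. ∎

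Comparing Theorems 6 and 10 gives the following.

**Corollary 11.** *Let $\kappa\ge4$, $n\ge2$ and $10^9\le\Delta/(\varepsilon\delta)\le\min\{L^2/\delta^2,n/\ln n\}$. Let $N^*$ be the least worst-case number of constraint calls of a deterministic method over the problems satisfying (H1)–(H3) with constants $\Delta,L,\kappa$. The target may be either (1), or feasibility together with (7).*

*(i) If $n\ge\kappa^2L^2/\delta^2$, then*

$$N^*=\Theta\Big(\frac{\kappa^2\Delta L^2}{\varepsilon\delta^3}\Big).$$

*(ii) If $n\le\kappa^2L^2/\delta^2$, then*

$$N^*=\Omega\Big(\frac{n\Delta}{\varepsilon\delta}\Big)\quad\text{and}\quad N^*=O\Big(\frac{n\Delta}{\varepsilon\delta}\ln\frac L\delta+n\ln\kappa\Big).$$

*All implied constants are absolute, and Algorithm 1 attains both upper bounds.*

## 6. Conclusion

Under weaker assumptions than those of [4], a deterministic bundle method reaches a feasible approximate KKT point with an explicit number of constraint calls. In the range of Corollary 11(i), the factor $\kappa^2$ is unavoidable, even with a convex constraint and a known quadratic objective. When a factor $n$ is acceptable, the dependence on $\kappa$ falls to the additive term $n\ln\kappa$.

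The lower bound concerns deterministic methods that receive one subgradient per call. Its examples satisfy (H1)–(H3), but not the compactness assumptions of [4]. We have not determined the randomized complexity, the need for the logarithms in Corollary 11(ii), or the exact order outside the stated parameter range. No numerical tests are reported.
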